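# From Fragile to Stable Traps: How Rank Decides Whether Perturbations Rescue PowerSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

PowerSGD is a widely used low-rank gradient compressor, and Xie, Chen and Yuan recently showed that it can fail to converge. Their counterexample depends on exact orthogonality. We ask whether failure is still possible when every gradient is perturbed by an amount $\rho$, and we find that the answer depends on the rank. At every rank $r\ge3$, a smooth convex objective can keep PowerSGD away from stationarity for $\rho^{-\Omega(1)}$ iterations under all such perturbations. The error buffer can grow equally large from rank two on. At rank one, random perturbations keep the buffer at order $\log(1/\rho)/\log\log(1/\rho)$, and this order is tight. In particular, raising the rank from one to three can increase the worst-case number of iterations exponentially.

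## 1 Introduction

Training a neural network on several machines requires exchanging matrix-valued gradients. We consider $N$ nodes that jointly solve

$$\min_{X\in\mathbb R^{m\times n}} f(X)=\frac1N\sum_{i=1}^N\mathbb E_{\xi\sim\mathcal D_i}F(X;\xi),\qquad m\ge n.\tag{1}$$

PowerSGD [1] reduces the cost of this exchange by sending a rank-$r$ approximation, computed with one power step started from the previous subspace. The discarded part is stored in an error buffer and added to the next gradient.

Standard analyses of error feedback [2, 3] need a contractive compressor, which a warm-started power step is not. Existing guarantees for low-rank compression therefore use other ingredients, such as fresh random projections [4], periodic singular value decompositions (SVDs) [5], or an exact truncation at every step [6].

Xie, Chen and Yuan [7] showed that the difficulty is real. In their rank-one example the transmitted subspace stays orthogonal to the true gradient forever. Their remedy, PowerSGD+, communicates a full matrix and computes its SVD every $\tau$ steps.

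This trap looks fragile. The neglected gradient accumulates in the buffer, and power iteration amplifies any overlap with a large singular direction. One might expect that even a minute perturbation always frees the method quickly, and that extra rank can only help.

**Contribution.** We prove the first expectation at rank one and refute both at higher rank. Theorem 1 constructs traps that withstand every perturbation of inverse-polynomial size. In these traps, the orthogonalization of one column is used to cancel the drift of another. Theorem 2 shows that rank one has no such traps: with random perturbations of size $\rho$, PowerSGD obeys a bound of the same form as PowerSGD+ with $\tau\asymp\log(1/\rho)/\log\log(1/\rho)$. To our knowledge, Theorem 1 is the first counterexample to PowerSGD that survives such perturbations, and Theorem 2 is the first guarantee with logarithmic dependence on their size.

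## 2 Preliminary

**PowerSGD with perturbations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. All nodes apply the same projection, so the node averages satisfy

$$\begin{aligned}
g_t&=\tfrac1N\textstyle\sum_i\nabla F(X_t;\xi_t^{(i)})+W_t,&\Delta_t&=E_t+g_t,\\
P_t&=\mathrm{QR}(\Delta_tQ_{t-1}),&Q_t&=\mathrm{QR}(\Delta_t^\top P_t),\\
\widehat\Delta_t&=P_tP_t^\top\Delta_t,&E_{t+1}&=\Delta_t-\widehat\Delta_t,\\
\mathbf m_t&=\mu\mathbf m_{t-1}+\widehat\Delta_t,&X_{t+1}&=X_t-\eta\mathbf m_t.
\end{aligned}\tag{2}$$

Here $E_0=\mathbf m_{-1}=0$, $0\le\mu<1$, and $\mathrm{QR}$ returns an orthonormal basis of the column space. The matrix $W_t$ is the perturbation. With $W_t=0$ this is the algorithm studied in [7]. Orthonormalizing $Q_t\in\mathbb R^{n\times r}$ changes nothing, because only its span is used.

**Assumptions.** Our positive result uses the following conditions.

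**Assumption 1 (Smooth samples).** Each $F(\cdot;\xi)$ is $L$-smooth with $\|\nabla F\|\le G-\rho$, and $\Delta F=f(X_0)-\inf f$ is finite.

**Assumption 2 (Stochastic gradient).** Samples are independent across nodes and steps. Each local gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Random perturbation).** The $W_t$ are uniform in the Frobenius ball of radius $\rho>0$, independently of each other and of the samples.

Assumption 1 is stronger than its counterpart in [7], since it concerns each sample. The counterexample of [7] satisfies it. We allow $\sigma=0$.

## 3 Higher rank and its stable traps

In each construction below, $\bar Q$ is a fixed matrix of $r$ coordinate vectors. Call an initial basis *admissible* if $\sigma_{\min}(\bar Q^\top Q_{-1})\ge1/T$. A uniformly random basis is admissible with probability tending to one as $T\to\infty$.

**Theorem 1 (Stable traps).** For each $r$ and $\mu$ there is a constant $C$ such that the following holds for all $T\ge2$ and $\eta\in[1/T,1]$. Each conclusion holds for every admissible $Q_{-1}$ and all perturbations of the stated size, even adaptively chosen ones. (See proof in Appendix A.)

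**(a)** If $r\ge2$, there are matrices $\bar g_0,\dots,\bar g_T\in\mathbb R^{(2r+1)\times(r+3)}$ of norm at most $2$ such that $g_t=\bar g_t+W_t$ with $\|W_t\|\le T^{-C}$ gives $\|E_{T+1}\|\ge T-1$.

**(b)** If $r\ge3$, there is a convex, $8$-smooth, $2$-Lipschitz $f$ on $\mathbb R^{(2r+1)\times(r+3)}$, with $f(0)-\inf f\le9/(1-\mu)$, such that $X_0=0$ and $g_t=\nabla f(X_t)+W_t$ with $\|W_t\|\le T^{-C}$ give

$$\|\nabla f(X_t)\|\ge\tfrac12\qquad\text{for all }0\le t\le T.$$

**(c)** If $r=1$, statement (b) holds on $\mathbb R^{2\times2}$ for $\|W_t\|\le T^{-CT}$.

**How the trap repairs itself.** The buffer holds a large hidden component, and any leak of a column towards it is amplified. The leak also leaves a faint trace in a row of the buffer that is not currently transmitted. PowerSGD acts on such rows by oblique projections. When a second column turns through almost a right angle, this projection has a very large norm, and the trace becomes larger than the leak that caused it. A tiny adjustment of the gradient, fixed in advance, then feeds the trace back and cancels the leak. The columns take turns repairing each other. Over one period, the Jacobian annihilates every deviation except the size of the hidden component.

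**Remark 1.** The perturbation can absorb a change of objective, so (b) holds on a $C^1$-neighbourhood of $f$ of inverse-polynomial radius. Step sizes below $1/T$ do not help, since the iterates then travel only a bounded distance in $T$ steps.

**Remark 2.** Statement (b) also holds for $r=2$ if the model has one additional scalar parameter that is sent uncompressed, as biases are in [1].

## 4 Rank one and its convergence

**Convergence guarantees.** With a single column, anything that amplifies the trace amplifies the leak even more. Let $\tau\ge3$ be the least integer with

$$(\tau-1)^{\tau-2}\ge R:=128\,mnG/\rho,\qquad\text{so that}\qquad\tau=\Theta\Big(\frac{\log R}{\log\log R}\Big).\tag{3}$$

**Theorem 2 (Convergence at rank one).** Let $r=1$ and suppose Assumptions 1–3 hold. There is an absolute constant $C$ such that, for every $Q_{-1}$ and every $\eta\le(1-\mu)/(2L\sqrt\tau)$,

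$$\sup_t\mathbb E\|E_t\|^2\le C(n\tau G)^2.\tag{4}$$

This bound also holds for any sequence of losses, fixed in advance, that satisfies the smoothness and gradient bounds. For a suitable $\eta$ (see proof in Appendix B),

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le C\left[\sqrt{\frac{L(\sigma^2/N+\rho^2)\Delta F}{T}}+\frac{L\sqrt\tau\,\Delta F}{T}+\Big(\frac{LG\Delta F}{T}\Big(n\tau+\frac1{1-\mu}\Big)\Big)^{2/3}\right].$$

**Remark 3.** Any inverse-polynomial $\rho$ gives the rate $O(1/\sqrt{NT})$ as $T\to\infty$. The bound tends to zero whenever $\log(1/\rho)=o(T\log T)$, and Theorem 1(c) shows that this threshold is sharp. The example in (c) with $\eta=1$ has a buffer of size $\Omega(T)$, so the dependence of (4) on $\rho$ is also optimal.

**Remark 4.** Take the objective of Theorem 1(b) with $r=3$, $\eta=T^{-1/2}$ and uniform perturbations of radius $T^{-C}$. At rank three, every squared gradient norm up to time $T$ is at least $1/4$. At rank one, with the same objective, step size and noise, their expected average is $O(T^{-1/2})$ by (B4).

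**Connections with other algorithms.** The table compares worst-case root-mean-square buffer sizes.

| Method | Safeguard | Buffer |
|---|---|---|
| Error feedback [2, 3] with best rank-$r$ approximation | SVD at every step | $O(nG/r)$ |
| PowerSGD+ [7] | SVD every $\tau$ steps | $O(n\tau G/r)$ |
| PowerSGD, $r=1$ | perturbation of size $\rho$ | $O(nG\log R/\log\log R)$ |
| PowerSGD, $r\ge2$ | perturbation of size $\rho$ | $\Omega\big(G(G/\rho)^{c_r}\big)$, with $c_r>0$ |

Both proofs borrow ideas from elsewhere. Comparing two runs to show that the stuck region is thin is the method of Jin et al. [8] for saddle points. Here the unstable direction moves and there is no spectral gap. The repair mechanism is a form of delayed feedback [9] and of finite-time nullification by time-varying gains [10], carried out by PowerSGD itself. Erasing the initialization with a low-rank first gradient comes from [7].

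## 5 Conclusion

Minute perturbations can replace the safeguard of PowerSGD+ at rank one. At higher rank, they may leave the method trapped for polynomially long. Our traps are worst-case constructions that depend on $\eta$ and $T$, and we do not claim that they occur in training. We leave open the best exponent in Theorem 1, statement (b) for $r=2$ without a bias, and rank-one compression of several coupled layers.

## Appendix A. Stable traps for PowerSGD

**Notations.** Let $r\ge2$ and $M\ge\max(T,r+2)$. Constants $C$ depend only on $r$ and $\mu$ and may change between occurrences. A quantity is *tame* if its norm is at most $M^C$. Fix orthogonal coordinate decompositions

$$\mathbb R^{2r+1}=\mathbb Ru\oplus U_1\oplus\dots\oplus U_r,\qquad\mathbb R^{r+3}=\mathbb Rv\oplus V_1\oplus\dots\oplus V_r.$$

Here $u,v$ are unit vectors, all $U_j$ and $V_1,V_2$ are planes, and the other $V_j$ are lines.

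Let numbers $a_{j,t}\in[1/M,1]$ be given, together with $K_0=0$ and $K_t\in[1/M,M]$ for $t\ge1$. Put $s=1/M$ and $c=\sqrt{1-s^2}$. Choose orthonormal bases of $U_j$ with

$$p_{j,t}=cp_{j,t-1}+sw_{j,t-1},\qquad w_{j,t}=sp_{j,t-1}-cw_{j,t-1}.\tag{A1}$$

Thus $p_{j,t}$ alternates between two vectors at distance at most $2/M$.

A *schedule* consists of:

- unit vectors $q_{j,t}\in V_j$ with $q_{j,t}\cdot q_{j,t-1}\ge M^{-C}$, starting from coordinate vectors;
- *tags* $\varepsilon_t\in V_1\oplus V_2$ with $\varepsilon_0=0$, $\|\varepsilon_t\|\le1/M$, and $\varepsilon_t\perp q_{j,t-1}$ for all $j$.

We say that $q_j$ *rests* at step $t$ if $q_{j,t}=q_{j,t-1}$. Set $k_t=K_tv+\varepsilon_t$, $\bar E_0=0$, and

$$\bar\Delta_t=\sum_ja_{j,t}p_{j,t}q_{j,t}^\top+uk_t^\top,\qquad\bar E_{t+1}=uk_t^\top,\qquad\bar g_t=\bar\Delta_t-\bar E_t.$$

Let $\bar P_t,\bar Q_t$ have columns $p_{j,t},q_{j,t}$, and let $\bar Q=\bar Q_0$. With $\alpha_{j,t}=a_{j,t}\,q_{j,t}\cdot q_{j,t-1}$ we have

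$$\bar\Delta_tq_{j,t-1}=\alpha_{j,t}p_{j,t},\qquad\bar\Delta_t^\top p_{j,t}=a_{j,t}q_{j,t}.$$

So the barred quantities form a run of PowerSGD on the gradients $\bar g_t$.

For a nearby run with $g_t=\bar g_t+W_t$, write $E_t=\bar E_t+D_t$ and $\operatorname{span}Q_t=\operatorname{span}(\bar Q_t+Y_t)$, where $\bar Q_t^\top Y_t=0$. Its deviation is $\omega_t=(D_t,Y_{t-1})$. The columns of $Y_t$ are $y_{j,t}$.

**Lemma 1.** If $t\ge1$ and $\|\omega_t\|+\|W_t\|\le M^{-C}$, the step is well defined and

$$\|\omega_{t+1}-J_t\omega_t\|\le M^C(\|\omega_t\|^2+\|W_t\|).$$

The linear map $J_t$ is tame and is given by

$$\begin{aligned}
\alpha_{j,t}x_{j,t}&=(k_t\cdot y_{j,t-1})u+(I-\bar P_t\bar P_t^\top)D_tq_{j,t-1},\qquad z_{j,t}=u\cdot x_{j,t},\\
a_{j,t}y_{j,t}&=(I-\bar Q_t\bar Q_t^\top)(z_{j,t}k_t+D_t^\top p_{j,t}),\\
D_{t+1}&=(I-\bar P_t\bar P_t^\top)D_t-\textstyle\sum_j\big(a_{j,t}x_{j,t}q_{j,t}^\top+z_{j,t}p_{j,t}k_t^\top\big).
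\end{aligned}\tag{A2}$$

*Proof.* Put $Z=\Delta_t(\bar Q_{t-1}+Y_{t-1})$. Then

$$P_tP_t^\top=Z(Z^\top Z)^{-1}Z^\top,\qquad\bar Q_t+Y_t=\Delta_t^\top Z(\bar Q_t^\top\Delta_t^\top Z)^{-1}.$$

On the barred run, the inverted matrices are $\operatorname{diag}(\alpha_{j,t}^2)$ and $\operatorname{diag}(a_{j,t}\alpha_{j,t})$. Their inverses are tame, so the step has tame first and second derivatives on a ball of radius $M^{-C}$.

The component of the first variation of $Z$ orthogonal to $\bar P_t$ has columns $\alpha_{j,t}x_{j,t}$. The first variation of $P_tP_t^\top$ is therefore $\sum_j(x_{j,t}p_{j,t}^\top+p_{j,t}x_{j,t}^\top)$. Substitution gives (A2). ∎

**Decoupling.** Let *block $j$* consist of $y_j$, the rows of $D$ in $U_j$, and the $V_j$-component of $D^\top u$. The blocks and the entry $u^\top Dv$ make up the whole deviation. Under (A2) this entry is constant, and the following equations show that each block evolves separately.

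Fix $j$ and drop it from the notation. Put $S_t=k_t\cdot y_{t-1}$, and let $e_t$ be the $V_j$-component of $D_{t+1}^\top u$. Write $D_{t+1}^\top w_t=\beta_tv+h_t$ with $h_t\perp v$. By (A2),

$$D_{t+1}^\top p_t=-z_tk_t,\qquad D_{t+1}^\top w_t=\Pi_tD_t^\top w_t,\qquad\Pi_td:=d-\sum_i\frac{q_{i,t-1}\cdot d}{q_{i,t-1}\cdot q_{i,t}}\,q_{i,t}.$$

Combining these identities with (A1), every solution of (A2) satisfies, from its second step on,

$$\alpha_tz_t=S_t+e_{t-1}\cdot q_{t-1},\qquad e_t=e_{t-1}-a_tz_tq_t,\tag{A3}$$

$$\beta_t=-sK_{t-1}z_{t-1}-c\beta_{t-1},\qquad h_t=-\Pi_t(sz_{t-1}\varepsilon_{t-1}+ch_{t-1}),\tag{A4}$$

$$a_tS_{t+1}=K_{t+1}(K_tz_t-cK_{t-1}z_{t-1}+s\beta_{t-1})+\varepsilon_{t+1}\cdot(z_t\varepsilon_t-cz_{t-1}\varepsilon_{t-1}+sh_{t-1}).\tag{A5}$$

In the language of Section 3, $z$ is the leak and $h$ is its trace.

**Lemma 2 (Repair).** Given a vector in block $j$ at some time, the schedule can be continued for 28 steps so that (A2) maps this vector to zero. The constant in the definition of a schedule does not depend on the vector or on the past.

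*Proof.* Label the steps $-5,\dots,22$. Unless stated otherwise, all $q_i$ rest and all tags vanish. Choose a helper index $i\in\{1,2\}\setminus\{j\}$.

*Erase (steps $-5,\dots,0$).* In steps $-3$ and $-2$, move each of $q_1,q_2$ along $q\to(q+q^\perp)/\sqrt2\to q^\perp$. On its plane, the first projection $\Pi_t$ has range $\mathbb Rq^\perp$ and the second kills $q^\perp$. Every $\Pi_t$ kills the lines $V_3,\dots,V_r$. Hence $h_{-2}=h_{-1}=h_0=0$.

*Record (steps $1,\dots,6$).* Let $q=q_{j,0}$ and $b=q_{i,0}$. If $V_j$ is a plane, put $q'=(q+q^\perp)/\sqrt2$; otherwise put $q'=q$. Set $q_{j,t}=q'$ for $4\le t\le12$, and $q_{j,t}=q$ at the other steps from $1$ to $16$.

Let $\zeta=\max_{1\le t\le5}|z_t|$, computed with zero tags, and write $\approx$ for equality up to $M^C\zeta$. Equations (A3)–(A5) give

- $e_0\approx\dots\approx e_5$, and $S_t\approx-e_5\cdot q_{t-1}$ for $1\le t\le5$;
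- $\beta_t\approx-c\beta_{t-1}$ and $a_tS_{t+1}\approx sK_{t+1}\beta_{t-1}$ for $2\le t\le5$.

Since $q_{j,2}=q_{j,3}$, we have $S_3\approx S_4$, which reads

$$s(K_3/a_2+cK_4/a_3)\beta_1\approx0.$$

The coefficient is at least $M^{-2}$. Thus $\beta_1,\dots,\beta_5\approx0$ and $S_4,S_5\approx0$. It follows that $e_5\cdot q\approx0$ and $e_5\cdot q'\approx0$, so $e_5\approx0$.

If $\zeta=0$, then $z,e,\beta,S$ remain zero under zero tags, and only the last stage below is needed. Otherwise rescale the vector so that $\zeta=1$. Then $z_4,z_5,e_5,\beta_4,\beta_5$ are tame.

At one step $t_*\in\{1,\dots,5\}$ with $|z_{t_*}|=1$, set $\varepsilon_{t_*}=b^\perp/M$. This does not change $z,e,\beta,S$, because the tag multiplies the zero vector in (A5). By (A4), $h_6$ is a multiple of $b^\perp$ of norm at least $c^4/M^2$.

*Amplify (steps $7,\dots,11$).* For $\Lambda\ge1$ to be chosen, set

$$q_{i,7}\propto b+b^\perp,\qquad q_{i,8}\propto b-(1-1/\Lambda)b^\perp,\qquad q_{i,t}=b\quad(9\le t\le16).$$

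Consecutive inner products are at least $1/(2\Lambda)$. We have $\Pi_7b^\perp=b^\perp$ and $\Pi_8b^\perp=\Lambda(b^\perp-b)$. Next, $\Pi_9$ changes only the $b$-component, and $\Pi_{10}$ removes it. Therefore

$$h_{10}=c^4\Lambda h_6.$$

The tags vanish in this stage. So $z,e,\beta,S$ up to step 11 are tame and independent of $\Lambda$.

*Cancel (steps $12,\dots,16$).* We first prescribe the values of $z$ and then find tags that produce them. We have

$$\begin{aligned}e_{14}&=e_{11}-a_{12}z_{12}q'-(a_{13}z_{13}+a_{14}z_{14})q,\\ \beta_{15}&=c^2\beta_{13}+csK_{13}z_{13}-sK_{14}z_{14}.\end{aligned}$$

Requiring $e_{14}=0$ determines $z_{12}$ and $a_{13}z_{13}+a_{14}z_{14}$, where we take $z_{12}=0$ if $V_j$ is a line. This also determines $\beta_{13}$. Requiring $\beta_{15}=0$ gives a second equation for $(z_{13},z_{14})$. The determinant of the two equations has modulus

$$s(a_{13}K_{14}+ca_{14}K_{13})\ge M^{-3}.$$

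Finally, prescribe $z_{15}=z_{16}=0$. By (A3), these choices amount to target values of $S_{12},\dots,S_{16}$. All the prescribed quantities are tame and independent of $\Lambda$.

For $t=12,\dots,16$ in turn, put $\varepsilon_t=\epsilon_tb^\perp$ with a scalar $\epsilon_t$. By (A5), $S_t$ meets its target exactly when

$$\epsilon_t\;b^\perp\cdot(z_{t-1}\varepsilon_{t-1}-cz_{t-2}\varepsilon_{t-2}+sh_{t-2})$$

equals a certain tame number independent of $\Lambda$. If the earlier tags have norm at most $1/M$, then (A4) shows that the coefficient of $\epsilon_t$ has modulus at least $\Lambda M^{-C}-M^C$. Take $\Lambda$ to be a large enough fixed power of $M$. Each equation then has a solution with $|\epsilon_t|\le1/M$.

*Erase again (steps $17,\dots,22$).* Now $z_{15},z_{16},\beta_{15},\beta_{16},e_{16}$ vanish, so $z,e,\beta,S$ vanish from step 17 on. Repeating the first stage gives $h_t=0$ for $t\ge20$. Then (A2) gives $y_{22}=0$, and the whole block is zero. ∎

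**Lemma 3.** There are a schedule and a number $H=M^C$ with the following property. If $Q_{-1}$ is admissible and $\|W_t\|\le\rho\le1/(4H^2)$ for all $t$, then $\|\omega_t\|\le2H\rho$ for $1\le t\le T+1$.

*Proof.* Choose a basis of each block and apply Lemma 2 successively to the current images of the basis vectors. A vector that has been annihilated stays zero. After a number of steps depending only on $r$, the product of the Jacobians is therefore the projection

$$(D,Y)\mapsto\big((u^\top Dv)uv^\top,0\big).$$

Build the schedule from consecutive periods of this kind, starting at $t=1$. Any product of consecutive Jacobians consists of complete periods and at most two incomplete ones. All such products thus have norm at most some tame $\Gamma\ge1$.

At $t=0$ we have $\bar\Delta_0=\bar P_0\operatorname{diag}(a_{j,0})\bar Q^\top$. Without perturbation, an admissible $Q_{-1}$ gives $E_1=0$ and $\operatorname{span}Q_0=\operatorname{span}\bar Q$. The matrices inverted in this step have tame inverses, so $\|\omega_1\|\le M^C\rho$.

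Summing the remainders in Lemma 1 gives

$$\|\omega_t\|\le H\Big(\rho+\max_{1\le t'<t}\|\omega_{t'}\|^2\Big),\qquad H=\Gamma M^C.$$

Induction yields $\|\omega_t\|\le2H\rho\le1/(2H)$, which also keeps the run within the range of Lemma 1. ∎

**Proof of Theorem 1.** For (a), take $M=T+r+2$, $a_{j,t}=1/M$ and $K_t=\min(t,T)$. Then $\|\bar g_t\|\le2$ and $\|\bar E_{T+1}\|\ge T$, so Lemma 3 gives the claim.

For (b), let $M$ be a large power of $T$, fixed below. For $t\le T$ put

$$a_t=(1+\eta t)^{-2},\qquad a_{3,t}=a_t,\qquad a_{j,t}=1/M\ \ (j\ne3),\qquad K_t=\sum_{l\le t}(1-a_l).$$

Extend these sequences by constants after $T$. They are in the allowed range because $K_1\ge\eta/2$. Take the schedule of Lemma 3.

Let $A=p_{3,0}q_{3,0}^\top$, $B=uv^\top$ and $g_t^\circ=a_tA+(1-a_t)B$. Define scalars $x_t$ by

$$x_0=0,\qquad x_{t+1}-x_t=\eta\sum_{l\le t}\mu^{t-l}a_l.$$

Then $0\le x_t\le2/(1-\mu)$ and $\|\bar g_t-g_t^\circ\|\le C/M$.

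Consider the run on $\bar g_t+W_t$, with $\rho$ a small enough power of $1/M$. Since $\widehat\Delta_t=g_t+E_t-E_{t+1}$, Lemma 3 gives $\|\widehat\Delta_t-a_tA\|\le C/M$. Hence

$$\|X_t+x_tA\|\le CT/M.\tag{A6}$$

It suffices to construct $f$ whose gradient equals $\bar g_t$ at every point satisfying (A6). By induction, the run on $f$ is then this run. Moreover $p_{3,t}^\top\bar g_tq_{3,t}=a_t$ and $u^\top\bar g_tv=1-a_t$, so $\|\bar g_t\|\ge1/2$.

Put $Z_t=-x_tA-g_t^\circ/8$ and

$$\pi_t=\langle A-B,Z_t\rangle=-x_t-(2a_t-1)/8.$$

Since $a_t-a_{t+1}\le2\eta a_t$, we have $\pi_t-\pi_{t+1}\ge\eta a_t/2$. Define $\ell_t^\circ(Z)=\langle g_t^\circ,Z\rangle+c_t$, where

$$c_0=0,\qquad c_{t+1}-c_t=(a_t-a_{t+1})(\pi_t+\pi_{t+1})/2.$$

Then

$$\ell_l^\circ(Z_t)-\ell_{l+1}^\circ(Z_t)=(a_l-a_{l+1})\Big(\pi_t-\frac{\pi_l+\pi_{l+1}}2\Big).$$

This is positive for $l\ge t$ and negative for $l<t$. Its modulus is at least $(a_{T-1}-a_T)\eta a_T/4\ge T^{-C}$, independently of $M$. Also $|c_t|$ and $\|Z_t\|$ are at most $2/(1-\mu)+1/8$. So at $Z_t$, the function $\ell_t^\circ$ exceeds every other $\ell_l^\circ$, and the constant $-6/(1-\mu)$, by at least $T^{-C}$. Set

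$$\varphi(Z)=\max\Big\{-\frac6{1-\mu},\ \max_{0\le t\le T}\big(\langle\bar g_t,Z\rangle+c_t\big)\Big\},\qquad f(X)=\min_Z\big\{\varphi(Z)+4\|X-Z\|^2\big\}.$$

As a Moreau envelope, $f$ is convex, $8$-smooth and $2$-Lipschitz. It satisfies $f\ge-6/(1-\mu)$ and $f(0)\le\varphi(0)\le3/(1-\mu)$.

If $X_t$ satisfies (A6), the $l$-th affine piece evaluated at $X_t-\bar g_t/8$ differs from $\ell_l^\circ(Z_t)$ by at most $CT/M$. When $M$ is a large enough power of $T$, the $t$-th piece is therefore active there. That point then solves the minimization, and $\nabla f(X_t)=\bar g_t$. This proves (b).

For Remark 2, let $A$ be the uncompressed coordinate, with reference gradient $a_t$, and take all $a_{j,t}=1/M$. The rest of the argument is unchanged.

For (c), take $A=\operatorname{diag}(1,0)$, $B=\operatorname{diag}(0,1)$ and $\bar g_t=g_t^\circ$. The barred run has $\bar\Delta_t=\operatorname{diag}(a_t,K_t)$ and $\bar P_t=\bar Q_t=(1,0)^\top$. The derivative bounds of Lemma 1 hold by the same proof. Multiplying the Jacobian norms gives $\Gamma\le M^{CT}$, so Lemma 3 holds with $H=M^{CT}$. The construction of $f$ is the same. ∎

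## Appendix B. Convergence of rank-one PowerSGD

**Notations.** Symbols from Appendix A are redefined here, and constants are absolute. At rank one,

$$\Delta_tq_{t-1}=a_tp_t,\qquad\Delta_t^\top p_t=b_tq_t,\qquad E_{t+1}q_{t-1}=0,$$

with unit vectors $p_t,q_t$. Since $W_t$ has a density, $0<a_t\le b_t$ almost surely. Also

$$\|E_{t+1}\|^2=\|\Delta_t\|^2-b_t^2,\qquad\|E_{t+1}q_t\|\le b_{t+1}+G.\tag{B1}$$

Put $\nu=\eta L/(1-\mu)\le1/(2\sqrt\tau)$.

Consider a window of steps, relabelled $0,\dots,\tau-1$, that starts from an arbitrary state. Let $K=\|E_0\|_2$ and $E_0v=Ku$ with unit vectors $u,v$. Call a run *$\beta$-quiet* if $\sum_{t<\tau}b_t^2\le\beta^2$.

**Lemma 4 (Quiet runs are close).** There is an absolute $\theta\in(0,1)$ with the following property. Suppose $\tau G\le\beta\le\theta K$. Take two well-defined $\beta$-quiet runs with the same initial state, losses and perturbations, except that $\tilde W_0-W_0=\delta\,uq_{-1}^\top$. Then

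$$|\delta|\le\frac{4\beta^2}{K}(\tau-1)^{1-\tau}.$$

*Proof.* Mark the second run by tildes and put $D_t=\tilde\Delta_t-\Delta_t$. The iterates enter the argument only through the following consequence of smoothness:

$$\|\tilde g_{t+1}-g_{t+1}\|\le\nu\sum_{l\le t}\|\tilde p_l\tilde p_l^\top\tilde\Delta_l-p_lp_l^\top\Delta_l\|.$$

We may therefore rescale so that $K=1$. Then $\|\tilde\Delta_t\|_2\le1+\theta$, and $\gamma_t:=b_t+\tilde b_t+G$ satisfies $\sum_{t<\tau}\gamma_t^2\le9\theta^2$.

Define

$$x_t=(I-p_tp_t^\top)\tilde p_t,\qquad y_t=(I-q_tq_t^\top)\tilde q_t\quad(t\ge0),\qquad y_{-1}=\delta v.$$

Projecting the equations of the second run gives

$$\tilde a_tx_t=E_{t+1}y_{t-1}+r_t,\tag{B2}$$

$$\tilde b_ty_t=(I-q_tq_t^\top)E_{t+1}^\top x_t+r_t'.\tag{B3}$$

Here $\|r_t'\|\le\|D_t\|$, and $\|r_t\|\le\|D_t\tilde q_{t-1}\|$ for $t\ge1$. At the first step, $r_0=-(I-p_0p_0^\top)g_0y_{-1}$. Thus the difference between the runs performs an approximate power iteration on the buffer.

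Assume $\delta\ne0$, and define the growth factors and relative errors

$$\lambda_t=\frac{\tilde a_t\|x_t\|}{\|y_{t-1}\|},\qquad\kappa_t=\frac{\tilde b_t\|y_t\|}{\|x_t\|},\qquad\epsilon_t=\frac{\|r_t\|}{\|y_{t-1}\|},\qquad\epsilon_t'=\frac{\|D_t\|}{\|x_t\|}.$$

We show by induction along the list $\lambda_0,\kappa_0,\lambda_1,\dots,\kappa_{\tau-2}$ that every term is at least $1/2$. To begin, $\epsilon_0\le G$ and $\lambda_0\ge1-2G-b_0\ge1-3\theta$. Consequently $\epsilon_0'=\tilde a_0/\lambda_0\le2\gamma_0$.

*The errors are summable.* Suppose the terms through $\kappa_t$ are at least $1/2$, and $\epsilon_l'\le2\gamma_l$ for $l\le t$. Then

$$\|x_{l-1}\|\le4\gamma_{l-1}\gamma_l\|x_l\|\le\|x_l\|/2\qquad(1\le l\le t).$$

The matrix $\Omega_l=\tilde p_l\tilde p_l^\top-p_lp_l^\top$ has spectral norm $\|x_l\|$ and Frobenius norm $\sqrt2\|x_l\|$. After step $l$, the buffers differ by $(I-p_lp_l^\top)D_l-\Omega_l\tilde\Delta_l$, and the transmitted updates differ by $p_lp_l^\top D_l+\Omega_l\tilde\Delta_l$. Both differences have norm at most $3\|x_l\|$. Hence

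$$\|\tilde g_{t+1}-g_{t+1}\|\le6\nu\|x_t\|,\qquad\|D_{t+1}\|\le9\|x_t\|.$$

By (B1), $\|\tilde\Delta_t\tilde q_t\|\le\gamma_t+\gamma_{t+1}$. Applying the buffer difference to $\tilde q_t$ thus gives

$$\|r_{t+1}\|\le(3\gamma_t+\gamma_{t+1}+6\nu)\|x_t\|.$$

Since $\|x_t\|\le2\gamma_t\|y_t\|$, we obtain

$$\epsilon_{t+1}\le2\gamma_t(3\gamma_t+\gamma_{t+1}+6\nu).$$

Once $\lambda_{t+1}\ge1/2$ is known, we also get

$$\epsilon_{t+1}'\le36\gamma_t\gamma_{t+1}\le2\gamma_{t+1},$$

which maintains the auxiliary hypothesis. As $\nu\sum_t\gamma_t\le3\theta$, the errors bounded so far have total at most $C\theta$.

*The growth factors are almost increasing.* Removing an orthogonal component of length $\gamma$ from a vector of length at least $1/4$ shortens it by at most $4\gamma^2$. Write $\hat x_t,\hat y_t$ for the normalized vectors.

Pairing (B2) with $\hat x_t$ gives $\|E_{t+1}^\top\hat x_t\|\ge\lambda_t-\epsilon_t\ge1/4$. By (B1), the $q_t$-component of this vector has length at most $\gamma_{t+1}$. So (B3) gives

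$$\kappa_t\ge\lambda_t-\epsilon_t-4\gamma_{t+1}^2-\epsilon_t'.$$

Pairing (B3) with $\hat y_t$ gives $\|E_{t+1}\hat y_t\|\ge\kappa_t-\epsilon_t'$. Hence $\|\Delta_{t+1}\hat y_t\|\ge\kappa_t-\epsilon_t'-G\ge1/4$. The $p_{t+1}$-component of this vector has length at most $b_{t+1}$. So (B2) gives

$$\lambda_{t+1}\ge\kappa_t-\epsilon_t'-G-4\gamma_{t+1}^2-\epsilon_{t+1}.$$

Each inequality uses only errors controlled by earlier terms of the list. Summing them shows that the next term is at least $1-C\theta$, which is at least $1/2$ for small $\theta$. This completes the induction.

It follows that $\|y_t\|\ge\|y_{t-1}\|/(4\tilde b_t^2)$ for $t\le\tau-2$. Since $\|y_{\tau-2}\|\le1$, the arithmetic–geometric mean inequality gives

$$|\delta|\le\prod_{t=0}^{\tau-2}4\tilde b_t^2\le\Big(\frac{4\beta^2}{\tau-1}\Big)^{\tau-1}\le4\beta^2(\tau-1)^{1-\tau}.$$

Undoing the scaling proves the lemma. ∎

**Lemma 5.** The buffer bound (4) holds.

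*Proof.* Condition on all the losses. Put $\Phi_k=\|E_{k\tau}\|$ and $\Phi_*=4n\tau G/\theta^2$. Summing (B1) over a window gives

$$\Phi_{k+1}^2\le(\Phi_k+\tau G)^2-\sum_{k\tau\le t<(k+1)\tau}b_t^2.$$

In particular, $\Phi_{k+1}\le\Phi_k+\tau G$ always.

Suppose $\Phi_k\ge\Phi_*$ and set $\beta^2=4\tau G\Phi_k$. If the window is not $\beta$-quiet, then $\Phi_{k+1}\le\Phi_k-\tau G$. Since $K\ge\Phi_k/\sqrt n$, we have $\tau G\le\beta\le\theta K$, so Lemma 4 applies.

Condition on the past and on all perturbations of the window except the first. The values of the first perturbation that give a quiet run meet each line parallel to $uq_{-1}^\top$ in a set of diameter at most

$$w=16\tau\sqrt n\,G(\tau-1)^{1-\tau}.$$

The volumes of the balls of radius $\rho$ in dimensions $d-1$ and $d$ have ratio at most $\sqrt d/\rho$. By Fubini's theorem and (3), the window is quiet with probability at most $w\sqrt{mn}/\rho\le1/4$.

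Let $V_k=2^{(\Phi_k-\Phi_*)/(\tau G)}$. If $\Phi_k\ge\Phi_*$, the conditional mean of $V_{k+1}$ is at most

$$\big(\tfrac14\cdot2+\tfrac34\cdot\tfrac12\big)V_k=\tfrac78V_k.$$

Otherwise $V_{k+1}\le2$. Thus $\mathbb EV_k\le16$ for all $k$. Markov's inequality gives

$$\Pr\big(\|E_t\|\ge\Phi_*+(x+1)\tau G\big)\le16\cdot2^{-x}\qquad(t\ge0,\ x\ge0),$$

and integrating this tail proves (4). ∎

**Proof of Theorem 2.** It remains to apply the virtual-iterate argument of [2, 3], in the momentum form used in [7]. Put

$$\eta'=\frac\eta{1-\mu},\qquad H_t=E_t+\mu\mathbf m_{t-1},\qquad Z_t=X_t-\eta'H_t.$$

From (2),

$$Z_{t+1}=Z_t-\eta'g_t,\qquad H_{t+1}=\mu H_t+\mu g_t+(1-\mu)E_{t+1}.$$

Lemma 5 and Minkowski's inequality give $\mathbb E\|H_t\|^2\le B^2$, where $B=Cn\tau G+G/(1-\mu)$.

Given the past, $g_t$ has mean $\nabla f(X_t)$ and variance at most $\varsigma^2=\sigma^2/N+\rho^2$. Smoothness, $\eta'L\le1/2$ and $\|\nabla f(Z_t)-\nabla f(X_t)\|\le L\eta'\|H_t\|$ yield

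$$\mathbb Ef(Z_{t+1})\le\mathbb Ef(Z_t)-\frac{\eta'}4\mathbb E\|\nabla f(X_t)\|^2+\frac{L\eta'^2\varsigma^2}2+\frac{L^2\eta'^3B^2}2.$$

Summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|^2\le\frac{4\Delta F}{\eta'T}+2L\eta'\varsigma^2+2L^2\eta'^2B^2.\tag{B4}$$

The stated rate follows by choosing

$$\eta'=\Big(2L\sqrt\tau+\sqrt{L\varsigma^2T/\Delta F}+(L^2B^2T/\Delta F)^{1/3}\Big)^{-1}.\qquad∎$$
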